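\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Iset}{\mathcal I}
\DeclareMathOperator{\co}{co}

\title{A Short Proof of Clarke Stationarity for Hyperbolic Smoothing
L-BFGS Algorithms for Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Zhao's global convergence theorem for
hyperbolic smoothing modified L-BFGS (HMLBFGS) algorithms: as the smoothing
parameters and inner tolerances vanish, every accumulation point is Clarke
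stationary for the finite minimax problem. Earlier proofs locate or bound the
auxiliary variable of the smoothed model. Here that variable cancels in a
one-line inequality, which shows at once that the inactive components lose
their weight. No lifted nonsmooth function, case distinction, residual
identity or level-set assumption is needed. A separate compactness argument
shows that the inner iterations reach the required tolerances whenever they
stay bounded, assuming only continuous gradients.
\end{abstract}

\noindent\textbf{Keywords:} finite minimax problem; hyperbolic smoothing;
Clarke stationarity; L-BFGS.

% ============================================================
\section{Introduction}
% ============================================================
Let $f_1,\ldots,f_m:\R^n\to\R$ be continuously differentiable. We study the
problem
\begin{equation}\label{eq:minimax}
\min_{x\in\R^n}f(x),\qquad f(x):=\max_{i\in\Iset}f_i(x),\qquad
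\Iset:=\{1,\ldots,m\}.
\end{equation}
It can be treated by nonsmooth methods, such as gradient sampling~\cite{BLO},
or by applying a smooth method to a sequence of approximations of $f$. Two
common approximations are exponential smoothing~\cite{Xu,PRW} and hyperbolic
smoothing. The latter, in the form studied by Bagirov, Al Nuaimat and
Sultanova~\cite{BAS}, adds a variable $t$ and smooths
$F(x,t):=t+\sum_i\max\{0,f_i(x)-t\}$ to
\begin{equation}\label{eq:Phi}
\Phi_\tau(x,t):=t+\sum_{i\in\Iset}\phi_\tau(f_i(x)-t),\qquad
\phi_\tau(r):=\frac{r+\sqrt{r^2+\tau^2}}2,\qquad \tau>0.
\end{equation}

Zhao~\cite{Z1} minimizes $\Phi_{\tau_k}$, for $\tau_k\downarrow0$, by
preconditioned L-BFGS methods with negative-curvature corrections. The main
convergence theorem of that paper~\cite[Theorem~8.4]{Z1} concerns the terminal
points $(x_k,t_k)$ of these inner minimizations. It assumes a compact initial
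level set, a geometric sequence $\tau_k$, and
$\norm{\nabla\Phi_{\tau_k}(x_k,t_k)}\le\varepsilon_k\downarrow0$. It concludes
that $x^*$ is Clarke stationary for $f$ whenever $(x^*,t^*)$ is an
accumulation point.

We know of three proofs of this conclusion. As is standard for smoothing
methods, each treats the weights $a_i=\phi_\tau'(f_i(x)-t)$ as approximate
multipliers, and we do the same. The difficulty is to show that only active
components keep their weight: $a_i$ compares $f_i(x)$ with $t$, whereas
activity compares it with $f(x)$, and $t^*$ need not equal $f(x^*)$.

The original proof~\cite[Corollary~3.5]{Z1} extracts limiting weights, sorts
them by the sign of $f_i(x^*)-t^*$, and obtains $0\in\partial F(x^*,t^*)$ from
subdifferential calculus. This is an instance of gradient consistency
(see~\cite{BHK}). The passage from $F$ to $f$ is then quoted
from~\cite[Proposition~3]{BAS}. The second proof~\cite[Theorem~8.2]{Z3}, which
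is the closest to ours, avoids $\partial F$. It extracts limiting weights,
evaluates them when $f_i(x^*)\ne t^*$, and argues separately according to
whether some $f_i(x^*)$ exceeds $t^*$. The third
proof~\cite[Lemma~7.3, Theorem~7.5 and Remark~7.6]{Z2} derives an identity for
the weighted residual $\sum_ia_i(\Phi_\tau-f_i)$, estimates this residual by
means of a bound on $\Phi_\tau-t$, and then uses $f\le\Phi_\tau$ and limiting
weights.

Can the auxiliary variable be left out of the argument altogether? For
exponential smoothing there is no such variable, and the $i$th weight is
visibly at most $\exp((f_i(x)-f_j(x))/\tau)$ for every $j$. We observe that
this familiar bound has a hyperbolic counterpart. If
$\norm{\nabla\Phi_\tau(x,t)}\le\varepsilon$, then
\begin{equation}\label{eq:intro}
a_i\le\varepsilon+\phi_\tau'\Bigl(\frac{f_i(x)-f_j(x)}2\Bigr),\qquad i\ne j.
\end{equation}
The paper makes two contributions.
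\begin{enumerate}[label=(\arabic*)]
\item Inequality~\eqref{eq:intro} is derived in one line from the symmetry of
$\phi_\tau'$, and the main theorem of~\cite{Z1} follows by taking a limit. The
proof needs no information about $t_k$, no level-set assumption, and no
convergent subsequence of weights.
\item The fixed-layer theorem~\cite[Theorem~8.3]{Z1}, which supplies the
terminal points, is proved without eigenvalue recurrences or Lipschitz
constants. This part is independent of the first. It is included so that the
global convergence of the algorithm is proved here from beginning to end.
\end{enumerate}

Section~\ref{sec:prelim} recalls the stationarity notion.
Section~\ref{sec:smoothing} contains the entire proof of the main theorem.
Section~\ref{sec:algorithm} describes the algorithms,
Section~\ref{sec:convergence} treats their inner iterations, and
Section~\ref{sec:conclusion} concludes.

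% ============================================================
\section{Preliminaries}\label{sec:prelim}
% ============================================================
The only standing assumption is that every $f_i$ is continuously
differentiable. We write $z=(x,t)\in\R^{n+1}$, use the Euclidean norm, and
write $H\succ0$ when $H$ is symmetric positive definite. The set of indices
active at $x$ is $\Iset(x):=\{i\in\Iset:f_i(x)=f(x)\}$. The Clarke
subdifferential of $f$ is the polytope
\begin{equation}\label{eq:clarke}
\partial f(x)=\co\{\nabla f_i(x):i\in\Iset(x)\},
\end{equation}
where $\co$ denotes the convex hull~\cite[Proposition~2.3.12]{Clarke}. Clarke
stationarity of $x$ means $0\in\partial f(x)$. Formula~\eqref{eq:clarke} is
the only result from the literature used in the proofs.

% ============================================================
\section{Hyperbolic Smoothing and Clarke Stationarity}\label{sec:smoothing}
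% ============================================================
This section proves the weight bound and deduces the main theorem. The
derivative
\begin{equation}\label{eq:derivative}
\phi_\tau'(r)=\frac12\Bigl(1+\frac r{\sqrt{r^2+\tau^2}}\Bigr)
\end{equation}
is increasing in $r$, takes values in $(0,1)$, and satisfies
$1-\phi_\tau'(r)=\phi_\tau'(-r)$. By the chain rule,
\begin{equation}\label{eq:gradient}
\nabla\Phi_\tau(x,t)=\Bigl(\sum_{i\in\Iset}a_i\nabla f_i(x),\
1-\sum_{i\in\Iset}a_i\Bigr),\qquad a_i:=\phi_\tau'(f_i(x)-t).
\end{equation}

\begin{lemma}[Weight bound]\label{lem:weight}
If $\norm{\nabla\Phi_\tau(x,t)}\le\varepsilon$ and $i\ne j$, then
$a_i\le\varepsilon+\phi_\tau'\bigl((f_i(x)-f_j(x))/2\bigr)$.
\end{lemma}

\begin{proof}
The last coordinate of~\eqref{eq:gradient} gives $a_i+a_j\le1+\varepsilon$.
Since $\phi_\tau'$ is increasing and the smaller of two numbers is at most
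their mean,
\[
a_i-\varepsilon\le\min\{a_i,\,1-a_j\}
=\phi_\tau'\bigl(\min\{f_i(x)-t,\ t-f_j(x)\}\bigr)
\le\phi_\tau'\Bigl(\frac{f_i(x)-f_j(x)}2\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}[Clarke stationarity]\label{thm:main}
Let $0<\tau_k\to0$ and
$\norm{\nabla\Phi_{\tau_k}(x_k,t_k)}\le\varepsilon_k\to0$. Then
$0\in\partial f(x^*)$ for every accumulation point $x^*$ of $(x_k)$.
\end{theorem}

\begin{proof}
We may assume $x_k\to x^*$. Put $a_i^k:=\phi_{\tau_k}'(f_i(x_k)-t_k)$ and fix
$j\in\Iset(x^*)$. If $i\notin\Iset(x^*)$, then $f_i(x_k)-f_j(x_k)$ has a
negative limit, so $a_i^k\to0$ by Lemma~\ref{lem:weight}
and~\eqref{eq:derivative}. Drop these terms from~\eqref{eq:gradient}. Since
$0<a_i^k<1$ and $\nabla f_i(x_k)\to\nabla f_i(x^*)$, we get
\[
v_k:=\sum_{i\in\Iset(x^*)}a_i^k\,\nabla f_i(x^*)\to0,\qquad
A_k:=\sum_{i\in\Iset(x^*)}a_i^k\to1.
\]
The points $v_k/A_k$ lie in the closed set $\partial f(x^*)$
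by~\eqref{eq:clarke}, and they tend to $0$.
\end{proof}

\begin{remark}[Relation to the original statement]
If $(x^*,t^*)$ is an accumulation point of the terminal points, then $x^*$ is
an accumulation point of $(x_k)$. Hence Theorem~\ref{thm:main}
contains~\cite[Theorem~8.4]{Z1}, for all three variants of the algorithm.
\end{remark}

\begin{remark}[Explicit form of the bound]
For $u>0$ and $\omega=\sqrt{u^2+\tau^2}$ we have
$\phi_\tau'(-u)=\tau^2/(2\omega(\omega+u))\le\tau^2/(4u^2)$. Taking
$j\in\Iset(x)$ in Lemma~\ref{lem:weight} therefore gives
\[
a_i\le\varepsilon+\frac{\tau^2}{(f(x)-f_i(x))^2},\qquad i\notin\Iset(x).
\]
This holds at the end of any single layer and involves no constant depending
on $m$ or on a level set.
\end{remark}

% ============================================================
\section{The Preconditioned HMLBFGS Algorithms}\label{sec:algorithm}
% ============================================================
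The main theorem is now proved. Like the original, it takes the terminal
points as given. This section recalls how~\cite{Z1} generates them, in the
idealized setting with no caps on iterations or backtracking.

Layer $k$ uses $\tau=\tau_k=\tau_0\tau_{\rm fac}^k$, where $\tau_0>0$ and
$0<\tau_{\rm fac}<1$, and a tolerance $\varepsilon_k>0$. Layer $0$ starts at a
point $z^{\rm in}=(x^{\rm in},f(x^{\rm in}))$, and each later layer starts
where the previous one stopped. At an iterate $z$, put
$g=\nabla\Phi_\tau(z)$. The layer stops if $\norm g\le\varepsilon_k$; the
choice of norm in this test does not affect the results. Otherwise it moves to
$z+\lambda d$, where $d=-Hg$ and $\lambda$ is the first of the trial steps
$\lambda_{\rm in},\lambda_{\rm in}\beta,\lambda_{\rm in}\beta^2,\ldots$ such
that
\begin{equation}\label{eq:armijo}
\Phi_\tau(z+\lambda d)\le\Phi_\tau(z)+\alpha\lambda g^Td.
\end{equation}
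Here $\lambda_{\rm in}>0$ and $\alpha,\beta\in(0,1)$ are fixed.

At a restart, $H=I$. Otherwise $H$ is built from the preconditioner
\[
P(z,\tau):=\delta I+\bar L\begin{pmatrix}I_n&0\\0&0\end{pmatrix}
+\frac12\sum_{i\in\Iset}\frac{q_i(x)q_i(x)^T}{\sqrt{(f_i(x)-t)^2+\tau^2}},
\qquad q_i(x):=\begin{pmatrix}\nabla f_i(x)\\-1\end{pmatrix},
\]
with constants $\delta>0$ and $\bar L\ge0$. One starts from
$\chi P(z,\tau)^{-1}$, where $\chi$ lies in a fixed interval
$[\chi_-,\chi_+]\subset(0,\infty)$, and applies
\begin{equation}\label{eq:update}
U(H,s,\widetilde y):=(I-\rho s\widetilde y^T)H(I-\rho\widetilde ys^T)
+\rho ss^T,\qquad\rho:=\frac1{s^T\widetilde y},
\end{equation}
once for each of at most $m_L$ stored pairs $(s,\widetilde y)$. Each pair
consists of an earlier step and its gradient difference, the latter possibly
altered by one of three negative-curvature corrections. Whichever correction
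is used, a pair is stored only if
\begin{equation}\label{eq:safeguard}
s^T\widetilde y>m_{\rm cur}\norm s^2,\qquad
\norm{\widetilde y}^2<M_{\rm cur}\,s^T\widetilde y,
\end{equation}
where $0<m_{\rm cur}<M_{\rm cur}$ are fixed. Nothing else about the pairs will
be used.

Bounds on L-BFGS matrices are usually obtained from trace and determinant
estimates~\cite{LN} or from norm estimates, as in~\cite[Lemma~4.1]{Mannel}
and~\cite[Lemma~6.1]{Z1}. Since explicit constants are not needed here, the
well-known scale invariance of the update is enough.

\begin{lemma}[Compactness of the metrics]\label{lem:compact}
Fix $\tau>0$ and a compact set $K\subset\R^{n+1}$. All matrices $H$ that can
be used at points of $K$ lie in one compact set of symmetric positive definite
matrices.
\end{lemma}

\begin{proof}
Dividing both $s$ and $\widetilde y$ by $(s^T\widetilde y)^{1/2}$ changes
neither~\eqref{eq:update} nor~\eqref{eq:safeguard}. So we may take all pairs
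in the compact set
\[
S:=\{(s,\widetilde y):s^T\widetilde y=1,\ \norm s^2\le1/m_{\rm cur},\
\norm{\widetilde y}^2\le M_{\rm cur}\}.
\]
For such pairs $U$ is continuous. It also preserves symmetry and positive
definiteness, because for $H\succ0$ the form
\[
u^TU(H,s,\widetilde y)u
=\bigl(u-(s^Tu)\widetilde y\bigr)^TH\bigl(u-(s^Tu)\widetilde y\bigr)+(s^Tu)^2
\]
is nonnegative and vanishes only at $u=0$. Since $P(\cdot,\tau)$ is continuous
and positive definite,
\[
\mathcal H_0:=\{I\}\cup\{\chi P(z,\tau)^{-1}:\chi\in[\chi_-,\chi_+],\ z\in K\}
\]
is a compact set of symmetric positive definite matrices. By induction, so is
each $\mathcal H_{p+1}:=U(\mathcal H_p\times S)$. Take
$\mathcal H_0\cup\cdots\cup\mathcal H_{m_L}$.
\end{proof}

% ============================================================
\section{Convergence Properties}\label{sec:convergence}
% ============================================================
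This section shows that each layer stops and then combines the results. The
next proof is the classical argument of locally uniform decrease for Armijo
methods; see~\cite{Polak}. Convergence without Lipschitz gradients was
established for a cautious L-BFGS method by Mannel~\cite{Mannel}.

\begin{theorem}[Convergence within a layer]\label{thm:layer}
Fix $\tau>0$. Every line search terminates. If the inner iteration generates a
bounded infinite sequence $(z^\ell)$, then $\nabla\Phi_\tau(z^\ell)\to0$. In
particular, a layer with bounded iterates and a positive tolerance stops after
finitely many steps.
\end{theorem}

\begin{proof}
If $g=\nabla\Phi_\tau(z)\ne0$, $H\succ0$ and $d=-Hg$, then
$g^Td<\alpha g^Td$. By the definition of the derivative, \eqref{eq:armijo}
then holds strictly for all small $\lambda>0$. This proves the first claim.

Suppose that $g^\ell:=\nabla\Phi_\tau(z^\ell)\not\to0$, and let $H^\ell$ be
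the matrix used at $z^\ell$. By Lemma~\ref{lem:compact}, along some
subsequence $(z^\ell,H^\ell)\to(\bar z,\bar H)$ with $\bar H\succ0$ and
$\bar g:=\nabla\Phi_\tau(\bar z)\ne0$. Choose a trial step $\bar\lambda$ that
satisfies~\eqref{eq:armijo} strictly at $\bar z$ in the direction
$-\bar H\bar g$. By continuity, $\bar\lambda$ also satisfies~\eqref{eq:armijo}
at all late iterations of the subsequence. The step accepted there is thus at
least $\bar\lambda$, and
\[
\Phi_\tau(z^\ell)-\Phi_\tau(z^{\ell+1})
\ge\alpha\bar\lambda\,(g^\ell)^TH^\ell g^\ell
\longrightarrow\alpha\bar\lambda\,\bar g^T\bar H\bar g>0.
\]
This is impossible, because the whole sequence $\Phi_\tau(z^\ell)$ is
nonincreasing and bounded.
\end{proof}

Theorem~\ref{thm:layer} contains~\cite[Theorem~8.3]{Z1}, where boundedness is
also a hypothesis. The last statement adds a sufficient condition for it,
using monotonicity in $\tau$ as in~\cite[Lemma~4.3]{Z2}.

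\begin{corollary}[Global convergence of HMLBFGS]
Let $0<\varepsilon_k\to0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the iterates of each layer are bounded, then each layer stops at a
point $(x_k,t_k)$, and every accumulation point of $(x_k)$ is Clarke
stationary for $f$.
\item Put $c:=\Phi_{\tau_0}(z^{\rm in})$. If $m\ge2$ and $\{x:f(x)\le c\}$ is
bounded, then the iterates of all layers lie in one compact set. Hence
\textup{(i)} applies and accumulation points exist.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:layer} and~\ref{thm:main}. For (ii),
neither an accepted step nor a decrease of $\tau$ increases $\Phi_\tau(z)$.
Since $\phi_\tau(r)\ge\max\{0,r\}$, every iterate $(x,t)$ of layer $k$
satisfies
\[
\max\{f(x),\ t,\ f_1(x)+f_2(x)-t\}\le\Phi_{\tau_k}(x,t)\le c.
\]
The first entry confines $x$ to a compact set, and the other two then bound
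$t$ from above and below.
\end{proof}

% ============================================================
\section{Conclusions}\label{sec:conclusion}
% ============================================================
At an approximately stationary point of the hyperbolic model, two weights
cannot sum to much more than one. By the symmetry of $\phi_\tau'$, this bounds
each weight in terms of a difference of component values, with no reference to
$t$. Clarke stationarity of accumulation points follows directly, for any
inner solver. For HMLBFGS, the inner iterations converge because the
normalized stored pairs range over a compact set.

The majorization property of the preconditioner and the fixed-$\tau$ rates
in~\cite{Z1} are separate results. They are not needed for global convergence
and have not been revisited here.

\end{document}
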